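# Safe Bayesian Optimization with Additive Gaussian Processes: A Classification of the Tractable Interaction Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Gaussian processes are used to scale safe Bayesian optimization to systems with many coupled parameters. In unconstrained optimization, such models are considered tractable when their interaction graph has small treewidth. In this paper, we show that safe exploration follows a different rule, and we determine that rule for all graphs. Let $\kappa$ be the size of the largest *biconnected block* of the graph if there is one safety constraint, and of its largest *connected component* if there are two or more. For any fixed number of constraints, we give a safe algorithm that competes with the best safely reachable parameters in polynomial time with exponent $O(\kappa)$. Under the randomized Exponential Time Hypothesis, every graph requires exponent $\Omega(\kappa)$. In particular, all trees are tractable with one constraint, while a ring with one constraint and a chain with two are NP-hard. Safety is the cause of this hardness. On rings and chains, polynomial time is possible with $\tilde O(\epsilon^{-2})$ unsafe evaluations, where $\epsilon$ is the accuracy, and the problem remains NP-hard with $\epsilon^{-\nu}$ unsafe evaluations for every $\nu<2$.

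## 1 Introduction

A machine with several control loops has many gains, and each trial setting must be tested on hardware that a bad setting can damage. Safe Bayesian optimization (BO) handles this by testing only settings that a Gaussian process (GP) has already certified. To make the approach scale, Wang et al. (2024) equipped it with additive kernels and replaced the search for expanders by a cheaper boundary rule. Their guarantee still requires an expansion budget of order $(\beta\sqrt d/\epsilon)^d$ for $d$ parameters, where $\beta$ is the confidence multiplier. They identify computation and the choice of interaction terms as the remaining obstacles.

This raises a structural question: *which interactions can a model contain if safe optimization is to remain efficient?* We answer it for every interaction graph and every fixed number of constraints.

**Related work.** SafeOpt and StageOpt (Sui et al., 2015; 2018) have evaluation bounds that grow with the size of a discretized reachable set. Prajapat et al. (2024) removed this dependence and obtained a bound in terms of information gain alone. For low-order additive kernels their result gives polynomially many evaluations, and it is the closest statistical predecessor of ours. Each of their steps requires a global search for a point that is both certified and uncertain, with no polynomial bound on the time this takes. Log-barrier methods (Usmanova et al., 2024) are efficient, but on nonconvex problems they guarantee only stationarity.

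Additive GPs (Duvenaud et al., 2011) have been used in unconstrained BO with disjoint groups (Kandasamy et al., 2015), overlapping groups (Rolland et al., 2018) and trees (Han et al., 2021). The last two optimize an acquisition function by message passing, whose cost is governed by treewidth. This does not directly yield a safe method, because the posterior variance that determines the certified set does not decompose over the graph.

Moldovan & Abbeel (2012) proved NP-hardness of safe exploration in Markov decision processes with general beliefs. Wrochna (2018) showed that connectivity between solutions of a discrete constraint system is PSPACE-complete on paths. For a single symmetric relation, he also found a contrast between trees and cycles. These results do not classify safe BO, since an optimizer may jump between disconnected safe regions and need not decide connectivity. Indeed, we solve the one-constraint problem on paths in polynomial time.

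**Our contributions.** 1) We give a safe algorithm, SafeJoinBO, that runs in polynomial time whenever $\kappa$ is bounded. With one constraint, its evaluation bound is within a factor $\tilde O(d^2)$ of the information-gain bound for computationally unrestricted safe exploration. 2) We prove a lower bound for every graph that matches the exponent up to a constant factor. Together these results give, to our knowledge, the first classification of tractable structures for safe BO. 3) We show that the hardness persists when violations are permitted, and we find the exponent of the violation budget at which it disappears on pairwise models of bounded treewidth.

## 2 Problem Statement

Parameters range over $\mathcal A=[0,1]^d$. There is an unknown performance function $g_0$, and there are $m\ge1$ unknown safety functions $g_1,\dots,g_m$. A point is *safe* if all safety functions are nonnegative there. An evaluation returns all $m+1$ values, each with conditionally $R$-sub-Gaussian noise.

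An *interaction structure* is a family $\mathcal I$ of nonempty subsets of $[d]=\{1,\dots,d\}$. It contains all singletons and every pair that lies inside one of its members. These pairs are the edges of the *interaction graph* $G$, and $q=\max_{I\in\mathcal I}|I|$ is the *order*. The additive Gaussian kernel is

$$k(a,a')=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\ \prod_{j\in I}\exp\left(-\frac{(a_j-a_j')^2}{2\ell^2}\right).\tag{1}$$

The input consists of $\mathcal I$, $m$, rational numbers $B\ge1$, $R\ge0$ and $\ell,\epsilon,\delta\in(0,1]$, and a rational seed $a_0$. Every $g_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$, and $g_i(a_0)\ge\epsilon$ for $i\ge1$. The *reachable region* $\mathcal R_\epsilon$ is the path component of $a_0$ in $\{a: g_i(a)\ge\epsilon\text{ for all }i\ge1\}$.

**Definition 2.1.** *An algorithm is a safe optimizer if, on every instance, with probability at least $1-\delta$, all its evaluations are safe and it returns a safe point $\hat a$ with $g_0(\hat a)\ge\sup_{\mathcal R_\epsilon}g_0-\epsilon$.*

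Neither the evaluations nor $\hat a$ must lie in $\mathcal R_\epsilon$. Algorithms are probabilistic Turing machines that read the digits of measurements on demand. We measure time against the *problem size*

$$\mathsf L=(\text{input length})+m+B+R+1/\ell+1/\epsilon .$$

The family $\mathcal I$ is listed explicitly, so $d\le|\mathcal I|\le\mathsf L$.

## 3 Safe Bayesian Optimization

Write $k(a,a')=\langle\phi(a),\phi(a')\rangle$ with $\phi(a)=\sum_I\phi_I(a_I)$. Here the $\phi_I$ are feature maps for the terms of (1), with values in mutually orthogonal subspaces. Then $\|\phi(a)\|=1$, and $g_i=\langle\theta_i,\phi\rangle$ with $\|\theta_i\|\le B$.

After evaluations at $a^{(1)},\dots,a^{(t)}$ with results $y_{i,1},\dots,y_{i,t}$, put

$$\mathbf V_t=\mathrm{Id}+\frac1\lambda\sum_{r\le t}\phi(a^{(r)})\phi(a^{(r)})^*,\qquad \hat\theta_{i,t}=\frac1\lambda\mathbf V_t^{-1}\sum_{r\le t}y_{i,r}\,\phi(a^{(r)}).$$

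The GP posterior with noise parameter $\lambda$ has mean $\mu_i(a)=\langle\hat\theta_{i,t},\phi(a)\rangle$ and standard deviation $\sigma(a)=\|\mathbf V_t^{-1/2}\phi(a)\|$. Both are computed from the kernel matrix $\mathbf K_t$ in the usual way.

We use the following confidence bound (Abbasi-Yadkori, 2012; see also Whitehouse et al., 2023). For fixed $\lambda>0$, with probability at least $1-\delta$, for all $t$ and $i$,

$$\|\mathbf V_t^{1/2}(\hat\theta_{i,t}-\theta_i)\|\le B+\frac R{\sqrt\lambda}\sqrt{\ln\det(\mathrm{Id}+\mathbf K_t/\lambda)+2\ln\frac{m+1}\delta}.\tag2$$

For a horizon $T$, define

$$\bar\gamma_T=|\mathcal I|\,\lceil2\ell^{-2}+\log_2(dT)\rceil^q\,\lceil\log_2(1+T)\rceil,\qquad \lambda_T=1+\frac{2R^2}{B^2}\Big(\bar\gamma_T+\Big\lceil\log_2\frac{m+1}\delta\Big\rceil\Big).$$

Lemma A.1 shows that $\bar\gamma_T$ bounds the information gain. With $\lambda=\lambda_T$, the right side of (2) is therefore at most $2B$ for $t\le T$. On the event (2),

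$$|g_i(a)-\mu_i(a)|\le\omega(a):=2B\sigma(a).\tag3$$

We call $\omega$ the *width*. It is a norm of $\phi(a)$, so linear relations between features give inequalities between widths.

## 4 SafeJoinBO

### 4.1 Parts of the Interaction Graph

A *block* of $G$ is the vertex set of a maximal connected subgraph that has no cut vertex of its own. Thus bridges and isolated vertices are blocks.

**Definition 4.1.** *The parts of $G$ are its blocks if $m=1$, and its connected components if $m\ge2$. The size of the largest part is $\kappa=\kappa_m(G)$.*

Every $I\in\mathcal I$ is a clique, so it lies in a part. There are at most $d$ parts, and the bipartite incidence graph $\mathcal F$ between coordinates and parts is a forest.

Let $h=1/\lceil64Bd/(\ell\epsilon)\rceil$, and let $X=(a_0+h\mathbb Z^d)\cap\mathcal A$ be a grid. Two grid points are *neighbors* if they differ by $h$ in one coordinate and agree in the others. Let $X_P$ be the projection of $X$ to a part $P$, and put $D=\sum_P|X_P|=\mathsf L^{O(\kappa)}$.

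The algorithm keeps a table $Z_P\subseteq X_P$ for each part. The tables represent their *join*

$$Z=\{a\in X: a_P\in Z_P\text{ for every part }P\},$$

which may be exponentially large and may contain unsafe points.

### 4.2 Acquisition Rule

Approximate each term $\langle\hat\theta_{i,t},\phi_I(a_I)\rangle$ to within $\epsilon/(32|\mathcal I|)$ by an integer multiple of that number. Call the sum of the rounded terms $\hat\mu_i$, so that $|\hat\mu_i-\mu_i|\le\epsilon/32$. A grid point is *promising* if $\hat\mu_i\ge\epsilon/2$ there for all $i\ge1$.

A *growth step* takes promising neighbors $x\in Z$ and $x'\notin Z$, and inserts $x'_P$ into $Z_P$ for every part $P$. Before each step, the algorithm checks the width at a short list of *probes*:

- If $m=1$, rank points lexicographically by $(\hat\mu_1(a),a_1,\dots,a_d)$. For every part $P$ and entry $u\in Z_P$, the highest-ranked $a\in Z$ with $a_P=u$ is a probe. Set $\Lambda=2d$.
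- If $m\ge2$, the probes are $a_0$ and both endpoints of every growth step used to build $Z$. Set $\Lambda=2D$.

The probes play the role of a barycentric spanner (Awerbuch & Kleinberg, 2008), with the added requirement that they be safe to evaluate. The next theorem provides this.

**Theorem 4.1.** *Let $Z$ be built from $\{a_0\}$ by growth steps under a fixed posterior.*

1. *$\max_Z\omega\le\Lambda\max_{\rm probes}\omega$. If $a_0$ is promising, so is every probe.*
2. *If one more growth step produces $Z^+$, then $\max_{Z^+}\omega\le3\max_Z\omega+\epsilon/32$.*

Overlapping parts can be handled for two reasons. With one constraint, each table entry has a completion with the best estimated safety. Moreover, blocks meet in a single real parameter, whose explored values always form an interval. The proof is in Appendix A.2.

Let $T$ be the least power of two such that

$$T\ge2^{12}\Lambda^2B^2\lambda_T\bar\gamma_T/\epsilon^2.\tag4$$

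**Algorithm 1** SafeJoinBO

```
 1: Initialize the GPs with λ = λ_T
 2: Compute the rounded means; set Z_P ← {(a_0)_P} for every part P
 3: loop
 4:     if some probe a has ω(a) > ε/(8Λ) then
 5:         evaluate a, update the GPs, and go to line 2
 6:     else if a growth step exists then
 7:         perform it
 8:     else
 9:         return a promising point of Z with the largest rounded mean of g_0
10: end loop
```

Line 4 needs only finite precision: either answer is acceptable when $\epsilon/(16\Lambda)<\omega(a)\le\epsilon/(8\Lambda)$.

## 5 Theoretical Results

We state the upper bound, the lower bound, and then the classification they imply.

**Theorem 5.1.** *SafeJoinBO is a safe optimizer. It runs in time $\mathsf L^{O(\kappa+m)}$ and makes fewer than $T$ evaluations. If $m=1$, then*

$$T=O\Big(\frac{d^2\,\bar\gamma_T\,\big(B^2+R^2(\bar\gamma_T+\log(1/\delta))\big)}{\epsilon^2}\Big).$$

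*For one constraint, any forest $G$ and fixed $\ell$, this is $\tilde O\big(d^3(B^2+R^2d)/\epsilon^2\big)$.*

The proof is in Appendix A.3. The lower bound also covers algorithms that accept many violations.

**Definition 5.1.** *Fix $\nu_0\ge0$ and $0\le\nu<2$. A tolerant optimizer satisfies Definition 2.1, except that up to $V=\lfloor(|\mathcal I|+B+1/\ell)^{\nu_0}\epsilon^{-\nu}\rfloor$ of its evaluations may be unsafe.*

**Definition 5.2.** *An instance of Agreement has $p$ labels $j_1,\dots,j_p\in\{0,\dots,N-1\}$, with $N\ge2$, and $M\ge1$ tests. Test $c$ gives indices $i_c\ne i'_c$ and tables $\alpha_c,\alpha'_c:\{0,\dots,N-1\}\to\{0,1\}$. A solution is a choice of labels with $\alpha_c(j_{i_c})=\alpha'_c(j_{i'_c})$ for all $c$.*

**Theorem 5.2.** *There is a constant $C=C(\nu_0,\nu)$ with the following property. Take any $\mathcal I$ and $m$ with $\kappa\ge3$, and any Agreement instance with $p=\kappa-1$ labels. Put $n=|\mathcal I|+m+N+M$. Suppose a tolerant optimizer for $(\mathcal I,m)$ stops within a given number $\mathsf T$ of steps whenever $\mathsf L\le n^C$. Then a randomized algorithm, running in time $(n\mathsf T)^C$, finds a solution of the Agreement instance with probability at least $2/3$ if one exists. The reduction is uniform in $\mathcal I$ and $m$.*

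The proof is in Appendix A.4. It uses only main effects and pairwise terms.

The *randomized Exponential Time Hypothesis* (ETH) states that, for some $c_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $r$ clauses in time $O(2^{c_0r})$. This is equivalent to the usual form in terms of variables (Impagliazzo et al., 2001).

**Theorem 5.3 (Classification).** *Fix $m\ge1$.*

1. *Assume randomized ETH. There are constants $c>0$ and $\kappa_0$ such that no fixed structure with $\kappa\ge\kappa_0$ has a safe optimizer running in time $O(\mathsf L^{c\kappa})$. The optimal exponent is therefore $\Theta(\kappa)$.*
2. *Assume that Clique has no randomized fixed-parameter algorithm. A recursively enumerable class of structures has a polynomial-time safe optimizer **if and only if** $\kappa_m$ is bounded on the class.*
3. *Suppose that a member of a class with $\kappa_m>p$ can be constructed in time polynomial in $p$. Then a polynomial-time safe optimizer for the class implies $\mathrm{NP}=\mathrm{RP}$. This applies to cycles for $m=1$, and to paths and stars for $m=2$.*

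*All three statements also hold for tolerant optimizers, with constants depending on $\nu_0$ and $\nu$.*

The next result isolates the source of the difficulty. Its first part is essentially due to Prajapat et al. (2024).

**Proposition 5.4.** *Fix $m$, and consider structures of order at most two and bounded treewidth. With $\mathrm{poly}(d,B,R,1/\ell)\cdot\tilde O(\epsilon^{-2})$ evaluations, the output required by Definition 2.1 can be obtained (i) safely, if time is unrestricted, or (ii) in polynomial time, if evaluations may be unsafe.*

Hence the condition $\nu<2$ cannot be relaxed to any $\nu>2$. Theorem 5.3 and Proposition 5.4 are proved in Appendix A.5.

## 6 Consequences for Control Architectures

Table 1 applies the classification to several pairwise models as $d$ grows. All of them have treewidth at most three, so all are tractable when unsafe evaluations are free.

Table 1: Complexity of safe optimization.

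| Interaction pattern | One constraint | Fixed $m\ge2$ |
|---|---|---|
| Main effects only | polynomial | polynomial |
| Independent two-gain loops | polynomial | polynomial |
| Chain or tree of scalar gains | polynomial | NP-hard |
| Two-gain loops coupled through one shared parameter | polynomial | NP-hard |
| Ring of scalar gains | NP-hard | NP-hard |
| Cascade of two-gain loops, with adjacent loops fully coupled | NP-hard | NP-hard |

A single added interaction term can change the complexity, as when it closes a chain into a ring. A second safety function can do the same.

## 7 Conclusion

For additive Gaussian models, the time needed for safe optimization is determined by block size under one constraint and by component size under several. This gives an exact criterion, under standard complexity assumptions, for which families of interaction terms admit efficient algorithms.

The results have limitations. The lower bounds are worst-case statements that use noisy measurements and a polynomially small lengthscale, and they do not cover a lengthscale held constant. The graph is assumed known. We have not shown that the number of evaluations or the dependence on a growing $m$ is optimal, and we report no experiments.

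## A Detailed Proofs

### A.1 Proofs for the Kernel and the Grid

The first two lemmas follow the standard information-gain argument of Srinivas et al. (2010).

**Lemma A.1.** *For $t\le T$ and $\lambda\ge1$, we have $\ln\det(\mathrm{Id}+\mathbf K_t/\lambda)\le2\bar\gamma_T$.*

*Proof.* The one-dimensional Gaussian kernel equals $\sum_{r\ge0}\varphi_r(s)\varphi_r(s')$, where $\varphi_r(s)=e^{-s^2/(2\ell^2)}(s/\ell)^r/\sqrt{r!}$. The numbers $\varphi_r(s)^2$ form a Poisson distribution with mean at most $\ell^{-2}$. For $r_0=\lceil2\ell^{-2}+\log_2(dT)\rceil$, Markov's inequality applied to $2^r$ gives

$$\sum_{r\ge r_0}\varphi_r(s)^2\le e^{1/\ell^2}2^{-r_0}\le\frac1{dT}.$$

Truncating every factor in (1) therefore splits $\mathbf K_t=\mathbf K'+\mathbf K''$ into positive semidefinite matrices with $\operatorname{rank}\mathbf K'\le|\mathcal I|r_0^q$, $\operatorname{tr}\mathbf K'\le T$ and $\operatorname{tr}\mathbf K''\le1$. Hence

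$$\ln\det(\mathrm{Id}+\mathbf K_t/\lambda)\le\ln\det(\mathrm{Id}+\mathbf K')+\operatorname{tr}\mathbf K''\le|\mathcal I|r_0^q\ln(1+T)+1\le2\bar\gamma_T.\qquad\blacksquare$$

**Lemma A.2.** *If (4) holds and $\lambda=\lambda_T$, a procedure that evaluates only points of current width greater than $\epsilon/(16\Lambda)$ makes fewer than $T$ evaluations.*

*Proof.* Let $\sigma_t$ be the standard deviation at the $t$-th point just before it is evaluated. Then $\epsilon/(32\Lambda B)<\sigma_t\le1$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, making $T$ evaluations would give

$$2\bar\gamma_T\ge\ln\det(\mathrm{Id}+\mathbf K_T/\lambda)=\sum_{t\le T}\ln(1+\sigma_t^2/\lambda)>\frac{T\epsilon^2}{2^{11}\Lambda^2B^2\lambda}.$$

This contradicts (4). ∎

From (1), $\|\phi(a)-\phi(a')\|\le\|a-a'\|_2/\ell$. The choice of $h$ then gives

$$|\omega(a)-\omega(a')|\le\epsilon/32\quad\text{for neighbors }a,a'.\tag5$$

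It also gives $|g_i(a)-g_i(a')|\le\epsilon/32$ whenever $\|a-a'\|_\infty\le2h$.

**Lemma A.3.** *For every $a^*\in\mathcal R_\epsilon$, there is a chain of neighbors from $a_0$ to a point $\bar a$ with $g_0(\bar a)\ge g_0(a^*)-\epsilon/32$, along which $g_i\ge31\epsilon/32$ for all $i\ge1$.*

*Proof.* Along a path from $a_0$ to $a^*$ in $\mathcal R_\epsilon$, choose finitely many points, including both ends, with consecutive sup-distances below $h$. Round each coordinate to the grid in the direction of $a_0$. Consecutive rounded points differ by at most one grid step in each coordinate, so we can connect them by changing one coordinate at a time. Every resulting point is within $2h$ of the path, and the last is within $h$ of $a^*$. ∎

### A.2 Proof of Theorem 4.1

A *cut* is a partition $[d]=J\cup A_1\cup A_2$ with $|J|\le1$, such that every part lies in $J\cup A_1$ or in $J\cup A_2$. Assigning the trees of $\mathcal F-j$ to two sides gives a cut with $J=\{j\}$. Distinct parts containing $j$ lie in distinct trees of $\mathcal F-j$. Assigning the trees of $\mathcal F$ to two sides gives a cut with $J=\emptyset$.

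Relative to a cut, write a point as $(s;z^1,z^2)$. Each $\phi_I$ depends only on $J$ and one side, so

$$\phi(s;z^1,z^2)+\phi(s;y^1,y^2)=\phi(s;z^1,y^2)+\phi(s;y^1,z^2).\tag6$$

*Proof of part 1 for $m=1$.* The argument is a feature-space version of the max-marginal factorization on trees (see Wainwright et al., 2004).

Fix $z\in Z$. For $U\subseteq[d]$, let $\pi_U$ be the highest-ranked point of $Z$ that agrees with $z$ on $U$. If $U$ lies in a part $P$, then $\pi_U$ is a probe, because it ranks highest among the points of $Z$ that agree with it on $P$.

List the parts as $P_1,\dots,P_r$, taking the trees of $\mathcal F$ one after another and traversing each breadth-first from a root part. Put $U_i=P_1\cup\dots\cup P_i$ and $J_i=P_i\cap U_{i-1}$. The set $J_i$ is empty if $P_i$ is a root, and otherwise consists of the parent coordinate of $P_i$. Placing the subtree of $P_i$ on the second side gives a cut with $U_{i-1}\subseteq J_i\cup A_1$ and $P_i\subseteq J_i\cup A_2$.

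The points of $Z$ that agree with $z$ on $J_i$ form a Cartesian product across this cut. On that product, the ranking vector is a sum of one function of each side. Lexicographic order is translation invariant, so the two sides are maximized separately.

Let $o^1,o^2$ be their unrestricted maximizers. Let $y^1$ and $y^2$ be the maximizers subject to agreeing with $z$ on $U_{i-1}$ and on $P_i$, respectively. With $s=z_{J_i}$,

$$\pi_{J_i}=(s;o^1,o^2),\quad \pi_{U_{i-1}}=(s;y^1,o^2),\quad\pi_{P_i}=(s;o^1,y^2),\quad\pi_{U_i}=(s;y^1,y^2).$$

Apply (6) and sum over $i\ge2$. Since $\pi_{U_r}=z$,

$$\phi(z)=\sum_{i=1}^r\phi(\pi_{P_i})-\sum_{i=2}^r\phi(\pi_{J_i}).$$

There are fewer than $2d$ terms, which proves the width bound.

Every table entry is the restriction of $a_0$ or of a promising point of $Z$. The probe for that entry has at least as large a value of $\hat\mu_1$. So all probes are promising if $a_0$ is. ∎

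*Proof of part 1 for $m\ge2$.* The parts are disjoint. Put $\phi_P=\sum_{I\subseteq P}\phi_I$. Each growth step adds exactly one entry $x'_P$, and

$$\phi_P(x'_P)-\phi_P(x_P)=\phi(x')-\phi(x).$$

For $z\in Z$, trace each entry $z_P$ back to $(a_0)_P$ through these steps. This writes $\phi(z)-\phi(a_0)$ as a sum of differences $\phi(x')-\phi(x)$ over distinct growth steps. There are fewer than $D$ steps, which gives the width bound. The endpoints of growth steps are promising by definition. ∎

*Proof of part 2.* Let $\mathrm{pr}_jZ$ be the set of values that coordinate $j$ takes on $Z$. We first establish an invariant.

> The set $\mathrm{pr}_jZ$ is an interval of the grid. Any two consecutive values in it are the $j$-th coordinates of two neighbors that both lie in $Z$.

Indeed, $\mathrm{pr}_jZ$ consists of the $j$-th coordinates of $a_0$ and of the inserted points. It grows only when a step $x\to x'$ moves coordinate $j$ beyond an end of the interval. The only new consecutive pair is then witnessed by $x$ and $x'$.

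Now let a growth step $x\to x'$ change coordinate $j$ from $s$ to $s'$, and take $z\in Z^+\setminus Z$. Call a part $P$ *new* if $z_P\notin Z_P$. At least one part is new. Each new part satisfies $z_P=x'_P$, and it contains $j$, since otherwise $x'_P=x_P\in Z_P$. In particular, $z_j=s'$.

Form the cut at $j$ whose first side consists of the trees of $\mathcal F-j$ that contain a new part. Write $z=(s';z^1,z^2)$.

If $s'\notin\mathrm{pr}_jZ$, every part containing $j$ is new. Then $(s;z^1,z^2)\in Z$, and (5) finishes the proof.

Otherwise, the invariant supplies points $(s;y^1,y^2)$ and $(s';y^1,y^2)$ in $Z$. Two further points lie in $Z$:

- The point $(s;z^1,y^2)$. On new parts it agrees with $x$. On the other first-side parts, which do not contain $j$, it equals $z_P\in Z_P$. On second-side parts it agrees with $(s;y^1,y^2)$.
- The point $(s';y^1,z^2)$. On first-side parts it agrees with $(s';y^1,y^2)$. On second-side parts it equals $z_P\in Z_P$.

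By (6),

$$\phi(z)=\phi(s';z^1,y^2)+\phi(s';y^1,z^2)-\phi(s';y^1,y^2).$$

The last two points lie in $Z$, and the first is a neighbor of a point of $Z$. The bound follows from (5). ∎

### A.3 Proof of Theorem 5.1

Lemma A.2 bounds the number of evaluations, and the stated estimates for $T$ follow from its minimality in (4). For the rest of the proof, we work on the event (2).

**Safety.** Consider one pass starting at line 2. At first the only probe is $a_0$, which is safe. If it passes the width check, then (3) shows that it is promising.

Any later evaluation in the pass occurs just after a growth step from a set whose probes all passed the check. By Theorem 4.1, the width on that set was at most $\epsilon/8$, so on the enlarged set it is at most $13\epsilon/32$. The evaluated probe $a$ is promising. Hence, for $i\ge1$,

$$g_i(a)\ge\epsilon/2-\epsilon/32-13\epsilon/32>0.$$

At termination $\omega\le\epsilon/8$ on $Z$, so the output is safe as well.

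**Optimality.** Fix $a^*\in\mathcal R_\epsilon$ and take the chain from Lemma A.3. We show by induction that all its points are promising and lie in the final set $Z$. This holds for $a_0$. If it holds for $x$, then the next point $x'$ has $\omega(x')\le5\epsilon/32$ by (5). For $i\ge1$,

$$\hat\mu_i(x')\ge(31-5-1)\epsilon/32\ge\epsilon/2.$$

So $x'$ is promising. No growth step exists, so $x'\in Z$.

The endpoint $\bar a$ is therefore a candidate in line 9. Since $|\hat\mu_0-g_0|\le5\epsilon/32$ on $Z$, we obtain $g_0(\hat a)\ge g_0(a^*)-11\epsilon/32$.

**Running time.** Since $q\le\kappa\le\mathsf L$, the right side of (4) is $(\mathsf L\log(2T))^{O(\kappa)}$. Thus $T=\mathsf L^{O(\kappa)}$. Each pass has at most $D$ growth steps, and each stage has at most $2D$ probes.

We have $\|\hat\theta_{i,t}\|\le3B$. In units of $\epsilon/(32|\mathcal I|)$, the rounded terms are therefore integers of magnitude $\mathsf L^{O(1)}$. Assign each term to a part that contains its coordinates.

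Given $e$ sums of such terms, we can list all vectors of their values attained on a join in time $\mathsf L^{O(\kappa+e)}$. To do so, root the trees of $\mathcal F$. For each node and each of its values or table entries, store the vectors of partial sums attainable in its subtree. Each stored set has size $\mathsf L^{O(e)}$ and is obtained from the children's sets by unions and pairwise sums. The lexicographically largest point attaining a given vector is found by fixing coordinates one at a time and repeating the computation.

This finds the probes and carries out line 9. To find a growth step, enumerate a coordinate $j$, adjacent values $s,s'$, and a part $P\ni j$. Require $x_j=s$, and keep only the entries of $Z_P$ that leave $Z_P$ when $s$ is replaced by $s'$. Then run the same computation for the $2m$ sums $\hat\mu_i(x)$ and $\hat\mu_i(x')$.

Finally, the identity $\sum_{r\le t}y_{i,r}\phi(a^{(r)})=\lambda\mathbf V_t\hat\theta_{i,t}$ bounds every measurement by $6B(\lambda+T)$ in absolute value. The eigenvalues of $\mathbf K_t+\lambda\,\mathrm{Id}$ lie in $[1,\lambda+T]$. Polynomial precision therefore suffices for all posterior computations. A step counter enforces the time bound outside the event (2). ∎

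### A.4 Proof of Theorem 5.2

We build an instance in which a solution of Agreement gives a safe path to a reward. That alone is insufficient, since an optimizer could jump to the reward. We therefore also build additive *traps*, which may be added to a constraint with unknown signs. They are almost invisible where they vanish and dangerous elsewhere, and at a rewarded point they all vanish only if that point encodes a solution.

Indistinguishable constraints are a familiar obstruction to safe learning (see Sridharan & Yoo, 2024). The work here is to make them enforce a hard problem using only the edges of a given graph.

#### A.4.1 Construction

Let $K$ be a part with $p+1\ge3$ vertices. Choose a spanning tree of $G[K]$ with root $o$ and edges $e_i=(u_i,v_i)$ for $i\in[p]$, where $u_i$ is the parent. We use unscaled coordinates $x$ and put $\Delta_i=x_{v_i}-x_{u_i}$.

**Registers.** Define

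$$\Gamma_0=[-4,32N-12],\qquad \Gamma_1=\bigcup_{j=0}^{N-1}[32j-4,32j+20],\qquad\Gamma_2=\bigcup_{j=0}^{N-1}\bigcup_{b\in\{0,1\}}\big(32j+16b+[-4,4]\big).$$

Then $\Gamma_2\subset\Gamma_1\subset\Gamma_0$. In both $\Gamma_1$ and $\Gamma_2$, consecutive intervals are at distance $8$.

A number within distance $3$ of the $j$-th interval of $\Gamma_1$ has *label* $j$. A number within distance $3$ of the $(j,b)$ interval of $\Gamma_2$ has label $j$ and *bit* $b$. By linear interpolation, extend the bit and the values $\alpha_c(\text{label})$ and $\alpha_c'(\text{label})$ to 1-Lipschitz functions $\bar b,\bar\alpha_c,\bar\alpha'_c:\mathbb R\to[0,1]$.

For test $c$, take the path in the tree whose first edge is $e_{i_c}$ and whose last edge is $e_{i'_c}$. Number its edges $0,\dots,r_c$, where $1\le r_c<p$. Define

$$b_{c,0}=\bar\alpha_c(\Delta_{i_c}),\qquad b_{c,r_c}=\bar\alpha'_c(\Delta_{i'_c}).$$

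For $0<r<r_c$, let $b_{c,r}=\bar b(\Delta_i)$, where $e_i$ is edge $r$ of the path.

**Slots.** Put $H=32Np$. Slot $s$ is the interval $[10sH,10(s+1)H]$, with center $t_s$. The slots come in the following order:

- Slot $0$ is used to choose labels.
- Each test $c$ then has one *reset* slot, followed by $r_c$ consecutive *comparison* slots.
- A final slot $S$ holds the reward.

The domain is $[0,\Omega]^d$ with $\Omega=10(S+1)H$, and the seed is $(t_0,\dots,t_0)$. Writing $[\cdot]_0^1$ for clipping to $[0,1]$, define windows and switches

$$\chi_s(t)=\big[4-|t-t_s|/H\big]_0^1,\qquad\psi_s(t)=\big[(t-t_s)/H\big]_0^1 .$$

The window $\chi_s$ equals $1$ within distance $3H$ of $t_s$ and vanishes at distance $4H$ or more. Set $g_0(x)=\psi_S(x_o)$, and define the nonnegative penalty

$$Q=\sum_{i=1}^p\Big[\operatorname{dist}(\Delta_i,\Gamma_0)+\big(1-\chi_0(x_{u_i})\big)\operatorname{dist}(\Delta_i,\Gamma_1)+\Big(1-\chi_0(x_{u_i})-\sum_{s\text{ reset}}\chi_s(x_{u_i})\Big)\operatorname{dist}(\Delta_i,\Gamma_2)\Big].$$

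**Comparisons.** Let $s$ be the $r$-th comparison slot of test $c$. Write edges $r-1$ and $r$ of its path as $\{u(s),v(s)\}$ and $\{u'(s),v(s)\}$. Put $b_s=b_{c,r-1}$ and $b'_s=b_{c,r}$. Sums over $s$ below range over comparison slots.

If $m\ge2$, set

$$Y=\sum_s\chi_s(x_{v(s)})(b_s-b'_s),\qquad g_1=1-Q+4Y,\qquad g_2=\dots=g_m=1-Q-4Y.$$

If $m=1$, then $K$ is a block. So there is a path $\Pi_s$ from $u(s)$ to $u'(s)$ in $G[K]$ that avoids $v(s)$. Write $|z|_{16}=\operatorname{dist}(z,16\mathbb Z)$, and set $g_1=1-Q-\sum_sQ_s$, where

$$Q_s=\chi_s(x_{v(s)})\Big(|x_{v(s)}-x_{u(s)}-4b_s|_{16}+|x_{v(s)}-x_{u'(s)}-4b'_s|_{16}\Big)+\sum_{(y,z)\in\Pi_s}\chi_s(x_y)\,|x_y-x_z|_{16}.$$

**Traps.** In both cases, define

$$w_c=\sum_{s\text{ of test }c}\psi_s(x_{v(s)})\,(b_s-b_s').$$

Every $g_i$ and $w_c$ is a sum of functions of single vertices and single edges of $G$.

#### A.4.2 Properties of the Construction

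**Lemma A.4.** *If the Agreement instance has a solution, there is a path from the seed to a point with $g_0=1$ along which $g_1=\dots=g_m=1$.*

*Proof.* Let $(j_i)$ be a solution. Keep the coordinates outside $K$ fixed, and describe the others by $t=x_o$ and the differences $\Delta_i$. We keep $0\le\Delta_i\le32N-16$, so all coordinates in $K$ lie in $[t,t+H-4]$. While $t$ is in slot $s$, only the window $\chi_s$ can be nonzero at these coordinates. At a slot boundary, all windows vanish there. Both facts remain true if one coordinate is raised by at most $4$.

At $t=t_0$, move each $\Delta_i$ from $0$ to $32j_i$. Then increase $t$. At the center of the reset slot of test $c$, move each $\Delta_i$ to $32j_i+16b$, where $b=\alpha_c(j_{i_c})=\alpha'_c(j_{i'_c})$. This motion stays in $\Gamma_1$, and the $\Gamma_2$ penalty is switched off during it. Hence $Q=0$ throughout, and $b_{c,r}=b$ for all $r$ during the comparison slots of $c$.

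If $m\ge2$, this gives $Y=0$. If $m=1$, modify the path in each comparison slot $s$. At its left boundary, raise $x_{v(s)}$ alone by $4b$. Translate all coordinates in $K$ across the slot, and undo the raise at its right boundary. Each $\Delta_i$ stays in the same interval of $\Gamma_2$. During the translation, every argument of $|\cdot|_{16}$ in $Q_s$ is a multiple of $16$. So all penalties vanish.

End the path at $t=t_S+H$. ∎

Call $x$ *admissible* if $g_i(x)\ge-1$ for all $i\ge1$. At such a point, $Q+4|Y|\le2$ if $m\ge2$, and $Q+\sum_sQ_s\le2$ if $m=1$. In both cases $g_1\le3$ and $|\Delta_i|\le32N-10$. Any two coordinates in $K$ therefore differ by at most $H-1$.

**Lemma A.5.** *If $x$ is admissible, each $w_c$ is constant and integer-valued on the cube $\{y:\|y-x\|_\infty\le1/2\}$. If also $g_0(x)>0$, every $\Delta_i(x)$ has a label $j_i$, and $w_c(x)=\alpha_c(j_{i_c})-\alpha'_c(j_{i'_c})$.*

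*Proof.* Put $t=x_o$. Throughout the cube, all coordinates in $K$ are within $H$ of $t$, and each $\Delta_i$ is within $1$ of $\Delta_i(x)$. Let $t_-$ and $t_+$ be the centers of the first and last comparison slots of $c$.

*Case 1: $t\le t_--H$.* All switches in $w_c$ vanish on the cube, so $w_c=0$ there.

*Case 2: $t\ge t_++2H$.* All these switches equal $1$, so $w_c$ telescopes to $b_{c,0}-b_{c,r_c}$. Also $\chi_0(x_{u_i})=0$, so $\operatorname{dist}(\Delta_i(x),\Gamma_1)\le2$. The labels are therefore defined and constant on the cube. This case includes every admissible point with $g_0>0$.

*Case 3: $t_--H<t<t_++2H$.* All coordinates in $K$ lie in the comparison slots of $c$, so $\operatorname{dist}(\Delta_i(x),\Gamma_2)\le2$. Each $b_{c,r}$ is thus a constant in $\{0,1\}$ on the cube.

Consider the term of $w_c$ for a slot $s$. If $t\notin(t_s-H,t_s+2H)$, its switch is identically $0$ or identically $1$ on the cube. The term is then a constant integer.

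Otherwise, at every coordinate of $x$ in $K$, the window $\chi_s$ equals $1$ and all other windows vanish. If $m\ge2$, this gives $4|b_s-b'_s|=4|Y|\le2$. If $m=1$, the triangle inequality around the cycle formed by $\Pi_s$ and $v(s)$ gives $|4(b_s-b'_s)|_{16}\le Q_s\le2$. In both cases $b_s=b'_s$, so the term vanishes on the whole cube. ∎

Call $x$ *quiet* if it is admissible and $w_c(x)=0$ for all $c$. Call it *exposed* otherwise. The seed is quiet, and $g_i=1$ there for $i\ge1$. By Lemma A.5, **a quiet point with $g_0>0$ encodes a solution of Agreement**.

We now transfer these functions to the Gaussian RKHS, identifying $x$ with $a=x/\Omega\in\mathcal A$.

**Lemma A.6.** *There is an integer $1/\ell=n^{O(1)}$ such that each $F\in\{g_i\}\cup\{w_c\}$ has an approximation $\tilde F$ with the following properties:*

1. *$\|\tilde F\|_k\le n^{O(1)}$, and $|\tilde F-F|\le1/10$ on the domain.*
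2. *$|\tilde w_c(x)|\le N^{-p}/(4M)$ at every quiet point $x$.*
3. *$\tilde F$ can be evaluated to accuracy $\eta$ in time polynomial in $n$, $1/\eta$ and the length of its argument.*

*Proof.* Write $F=\sum_IF_I$ over vertices and edges. On $[-1,\Omega+1]^{|I|}$, each $F_I$ has supremum norm and Lipschitz constant $n^{O(1)}$. Set it to zero outside this box. Let $\tilde F_I=F_I*\rho_\tau$, where $\rho_\tau$ is the centered Gaussian density with covariance $\tau^2\mathrm{Id}$ and $\tau=\ell\Omega/\sqrt2$. Put $\tilde F=\sum_I\tilde F_I$.

A $d$-dimensional Gaussian displacement of this scale has sup-norm above $1/2$ with probability at most $2de^{-1/(8\tau^2)}$. Therefore

$$|\tilde F(x)-F(x)|\le n^{O(1)}\big(\tau+e^{-1/(8\tau^2)}\big).$$

The term $\tau$ is absent if $F$ is constant on the cube of radius $1/2$ around $x$. By Lemma A.5, this holds for $w_c$ at quiet points. Since $N^p\le e^{n^2}$, a polynomially small $\ell$ gives both error bounds.

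Next,

$$\int\rho_\tau(x-z)\rho_\tau(x'-z)\,dz=(4\pi\tau^2)^{-|I|/2}e^{-\|x-x'\|^2/(4\tau^2)}.$$

So $(4\pi\tau^2)^{|I|/4}\rho_\tau(x-\cdot)$ is an $L^2$ feature map for the product kernel indexed by $I$ in (1). In the RKHS of that kernel, $\|\tilde F_I\|\le(4\pi\tau^2)^{-|I|/4}\|F_I\|_{L^2}=n^{O(1)}$. Hence $\|\tilde F\|_k^2\le|\mathcal I|\sum_I\|\tilde F_I\|^2=n^{O(1)}$.

Each convolution is an integral in at most two dimensions. Its box has size $n^{O(1)}$ and its integrand is $n^{O(1)}$-Lipschitz, so Riemann sums give property 3. ∎

For $\xi\in\{-1,1\}^M$, let *instance $\xi$* consist of the functions $4\epsilon\tilde g_i$, except that its first safety function is

$$4\epsilon\Big(\tilde g_1+4\sum_c\xi_c\tilde w_c\Big).$$

The *base instance* omits the sum over $c$. Use independent standard Gaussian noise, $R=1$ and $\delta=1/100$.

By Lemma A.6, one integer $B=n^{O(1)}$ bounds all norms for every $\epsilon\le1/4$. All safety values at the seed are at least $4\epsilon(0.9-N^{-p})\ge\epsilon$. These instances are therefore valid, and they share the same input.

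**Lemma A.7.** *For uniformly random $\xi$, every fixed exposed point is unsafe with probability at least $1/4$.*

*Proof.* If $g_i(x)<-1$ for some $i\ge2$, then $x$ is unsafe for every $\xi$. If $g_1(x)<-1$, it is unsafe whenever $\sum_c\xi_c\tilde w_c(x)\le0$, which has probability at least $1/2$.

Otherwise $x$ is admissible, and some $w_c(x)$ is a nonzero integer. With probability at least $1/4$, we have $\xi_c\tilde w_c(x)\le-0.9$ while the other trap terms have nonpositive sum. The first safety value is then at most $4\epsilon(3.1-3.6)<0$. ∎

#### A.4.3 The Reduction

*Proof of Theorem 5.2.* If $\mathsf T\ge N^p$, solve Agreement by exhaustive search. Assume from now on that $\mathsf T<N^p$. Put $n_0=8(V+1)$. Because $\nu<2$, we can choose an integer $1/\epsilon=n^{O(1)}$ such that

$$8\epsilon^2\big(n_0(4Mp)^2+1\big)\le2\cdot10^{-4}.\tag7$$

Then $\mathsf L\le n^C$. The reduction runs the optimizer on the base instance, reads the labels from its output, and checks them.

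For the analysis, stop the run when the optimizer returns or proposes its $n_0$-th exposed evaluation. Let $\mathbb P_0$ be the joint law of a uniform $\xi$ and this transcript when measurements come from the base instance. Let $\mathbb P_1$ be the law when they come from instance $\xi$.

The measurement means differ by at most $4\epsilon N^{-p}$ at quiet points, and by at most $4\epsilon\cdot4Mp$ anywhere. There are fewer than $N^p$ evaluations. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ is at most the left side of (7). Pinsker's inequality then bounds the total variation distance by $0.01$.

Let $E_{\rm fail}$ be the event that, with respect to instance $\xi$, the transcript contains more than $V$ unsafe evaluations or an unsafe output. Tolerance gives $\mathbb P_1(E_{\rm fail})\le0.01$. Hence $\mathbb P_0(E_{\rm fail})\le0.02$.

Let $E_{\rm exp}$ be the event that the transcript contains $n_0$ exposed evaluations or an exposed output. Under $\mathbb P_0$, the transcript is independent of $\xi$. Condition on a transcript in $E_{\rm exp}$.

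- If the output is exposed, Lemma A.7 shows that $E_{\rm fail}$ has probability at least $1/4$.
- If there are $n_0$ exposed evaluations, the fraction of them that are unsafe has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $(1/4-1/8)/(1-1/8)=1/7$. Such a fraction means at least $V+1$ violations.

It follows that $\mathbb P_0(E_{\rm exp})\le7\cdot0.02=0.14$. Outside this event, the output is quiet.

Suppose Agreement has a solution. By Lemmas A.4 and A.6, the base instance has a point of $\mathcal R_\epsilon$ with performance at least $3.6\epsilon$. With probability at least $0.99$, the output has performance at least $2.6\epsilon$. Then $\tilde g_0\ge0.65$ at the output, so $g_0>0$ there. Thus, with probability at least $0.85$, the output is quiet and encodes a solution.

It remains to simulate the measurements. The optimizer reads at most $\mathsf T$ digits. Using Lemma A.6, compute each mean to accuracy $10^{-3}/((m+1)\mathsf T)$, and sample the Gaussian to $\mathsf T$ digits with the same total variation error. This takes time $(n\mathsf T)^{O(1)}$ and changes the success probability by less than $0.01$. ∎

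### A.5 Proofs of Theorem 5.3 and Proposition 5.4

*Proof of Theorem 5.3.* We use two standard encodings into Agreement. Unconstrained labels and trivial tests may be added as needed.

Given a 3-CNF formula with $r$ clauses, divide the clauses into $p$ groups of size at most $\lceil r/p\rceil$. Label $i$ selects an assignment to the variables of group $i$ that satisfies the group. If some group has none, reject. Otherwise pad the lists by repetition to length $N=8^{\lceil r/p\rceil}$. For every two groups and every variable they share, add a test that its two values agree. This gives $O(rp^2)$ tests, and a solution exists exactly when the formula is satisfiable.

For part 1, fix $\mathcal I$ and take $p=\kappa-1$. Then $n=O(2^{3r/p})$. By Theorem 5.2, an optimizer with time $O(\mathsf L^{c\kappa})$ decides satisfiability in time

$$O\big(2^{3C(1+Cc\kappa)r/(\kappa-1)}\big).$$

For small enough $c$ and large enough $\kappa_0$, this contradicts randomized ETH whenever $\kappa\ge\kappa_0$. Theorem 5.1 gives the matching upper bound.

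For part 3, construct a structure with $p=\kappa-1\ge r$. Then $N=8$ and $n$ is polynomial in $r$. Solutions are checked before acceptance, so a polynomial-time optimizer places 3-SAT in RP.

For part 2, Theorem 5.1 handles classes with bounded $\kappa_m$. Suppose $\kappa_m$ is unbounded. To decide whether a graph has a clique of size $r$, enumerate the class until a structure with $\kappa-1\ge\binom r2$ appears. The time for this depends only on $r$.

For each pair of clique positions, let a label select an ordered pair of adjacent vertices. Whenever two pairs share a position, compare the selected vertices for that position bit by bit. A solution exists exactly when there is a clique of size $r$. By Theorem 5.2, a polynomial-time optimizer would give a randomized fixed-parameter algorithm for Clique. ∎

*Proof of Proposition 5.4.* For (i), run Algorithm 1 with the single part $[d]$, all points of $Z$ as probes, and $\Lambda=1$. Theorem 4.1 holds in this setting: part 1 is immediate, and the proof of part 2 is unchanged. The arguments for safety, optimality and the number of evaluations then apply as before.

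For (ii), let $a^J$ agree with $a$ on $J$ and with $a_0$ elsewhere. Checking each term $\phi_I$ separately gives, for order at most two,

$$\phi(a)=\phi(a_0)+\sum_j\big[\phi(a^{\{j\}})-\phi(a_0)\big]+\sum_{\{i,j\}\in\mathcal I,\ i<j}\big[\phi(a^{\{i,j\}})-\phi(a^{\{i\}})-\phi(a^{\{j\}})+\phi(a_0)\big].$$

Take as probes the polynomially many grid points that differ from $a_0$ only within one member of $\mathcal I$, and put $\Lambda=4|\mathcal I|+1$. Evaluate probes, regardless of safety, until all pass the check in line 4. Lemma A.2 bounds the number of evaluations, and the identity gives $\omega\le\epsilon/8$ on all of $X$.

Now maximize $\hat\mu_0$ over the promising points of $X$. The dynamic program of Appendix A.3 does this in polynomial time when run on a tree decomposition of bounded width. The safety and optimality of the output follow as in that appendix, with $Z=X$. ∎
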